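\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{The Minimum of the Vasc and Shapiro Cyclic Sums for Large \(n\)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the infimum of the Vasc cyclic sum, and of the Shapiro cyclic sum, up to an error that is exponentially small in the number \(n\) of variables. In particular, each infimum equals
\[
\gamma n+\sigma+A\,\|\theta n+\varphi\|^2/n+O(n^{-2}),
\]
where \(\|\cdot\|\) is the distance to the nearest integer. The leading constants \(\gamma\) are those of Elbert and Drinfeld. When nonadjacent zero coordinates are allowed, the infimum is attained, and for all sufficiently large \(n\) there are at most two minimizers up to rotation and scaling. For every odd \(n\ge3\), we also prove that the Vasc sum is at least \(\min\{0,\gamma n+\sigma\}\), with \(\sigma\) best possible, and we prove the analogous bound for the Shapiro sum. The constants \(\sigma\) and \(\varphi\) come from two boundary layers of an explicit recurrence. The central step is to show that these layers are unique and nondegenerate, although the problem is not convex.
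\end{abstract}

\section{Setup}

This section introduces the two sums, recalls what is known about their minima, states the results, and describes how they are proved.

\subsection{Convention}

Fix \(c\in\{0,1\}\), and put \(\kappa=1+c\) and \(\tau=(1-c)/2\). For \(n\ge3\), with indices modulo \(n\), let
\[
S_n(x)=\sum_{i=1}^n\frac{x_i-c\,x_{i+1}}{x_{i+1}+x_{i+2}},
\qquad
M_n=\inf_{x\in\R_{>0}^n}S_n(x).
\]
The choice \(c=1\) gives the Vasc sum \(C_n\) of \cite{GQCF}, and \(c=0\) gives the Shapiro sum \cite{Shapiro}. Constant tuples give the value \(\tau n\), and in both cases the original conjecture was \(M_n=\tau n\). All constants below may depend on \(c\).

The sum \(S_n\) is continuous on
\[
X_n=\{x\in\R_{\ge0}^n:\ x_i+x_{i+1}>0\text{ for all }i\},
\]
so \(M_n\) is also its infimum on \(X_n\). A \emph{minimizer} is a point of \(X_n\) where \(S_n=M_n\).

\subsection{Related Work}

The lengths for which \(M_n=\tau n\) are now known for both sums. For the Vasc sum, Guo, Qiu, Cao and Feng \cite{GQCF} collected the earlier cases and settled \(n=9\) by a finite certificate. The last case, \(n=11\), was settled independently by Xu and Yu \cite{XuYu} and by Guo, Qiu, Cao, Feng and Gao \cite{GQCFG}. For the Shapiro sum, the decisive cases are \(n=12\) \cite{GL,BM} and \(n=23\) \cite{Troesch89}.

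Both conjectures fail for all large \(n\), and what remains is to find the true value of \(M_n\). Drinfeld \cite{Drinfeld} computed \(\lim M_n/n\) for the Shapiro sum. Elbert \cite{Elbert} did the same for \(\sum(x_i+x_{i+2})/(x_i+x_{i+1})\), which becomes \(C_n+n\) when the variables are reversed. Troesch \cite{Troesch80} studied the Shapiro minimum by a shooting method, and \cite{SadovSurvey} surveys later work. To our knowledge, no term beyond the leading one has been determined for either sum. Table~\ref{tab:status} summarizes the situation.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Question & Vasc sum & Shapiro sum\\
\midrule
When is \(M_n=\tau n\)? & \(n=3,4,5,7,9,11\) & even \(n\le12\), odd \(n\le23\)\\
\(\lim M_n/n\) & \(-0.02198\ldots\) \cite{Elbert} & \(0.49456\ldots\) \cite{Drinfeld}\\
\midrule
\(M_n\) up to an exponentially small error & \textbf{proved here} & \textbf{proved here}\\
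Minimizers for large \(n\) & \textbf{proved here} & \textbf{proved here}\\
Sharp second constant for all odd \(n\) & \textbf{proved here} & \textbf{proved here}\\
\bottomrule
\end{tabular}
\caption{Earlier results on the two minimization problems, followed by those of this paper.}
\label{tab:status}
\end{table}

We use several earlier ideas. The rearrangement estimate in Lemma~\ref{lem:closed} is Drinfeld's, and tuples of the general shape \eqref{eq:shape} below are familiar from work on Shapiro's problem. Lemma~\ref{lem:boundary} is an instance of the theory of Nowosad \cite{Nowosad}; see also \cite{Yamagami}. The identities in Section~\ref{sec:rigid} adapt his method to infinite sequences and, for the Vasc sum, to a term outside his class of functions. Cutting and splicing minimal configurations is standard in Aubry--Mather theory \cite{ALD} and in the study of surface energies of chains \cite{BC}. The closest result in form is Sadov's two-term expansion for Shallit's problem \cite{SadovShallit}, whose objective is convex in logarithmic variables. All the facts about cyclic sums that the proofs require are proved below.

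\subsection{Statement}

For \(t\ge1\) and \(1-\kappa/4\le\mu\le1\), define
\[
B(t)=\frac{t(t-c)}{1+t},\qquad
\Lambda(t)=tB'(t)=t-\frac{\kappa t}{(1+t)^2},
\]
\[
\alpha(\mu)=\mu-\mu\log\mu-c,\qquad
\beta(\mu)=\min_{t\ge1}\bigl(B(t)-\mu\log t\bigr).
\]
By Lemma~\ref{lem:constants}, the minimum is attained at \(r(\mu)=\Lambda^{-1}(\mu)\), and the equation \(2\beta(\lambda)=\alpha(\lambda)\) has a unique root \(\lambda\). Put \(r=r(\lambda)\), \(\gamma=\beta(\lambda)\), and
\[
K=r\Lambda'(r),\qquad L=\log\frac{r^2}{\lambda},\qquad
\theta=\frac{\log r}{L},\qquad
A=\frac{L^2}{2}\Bigl(\frac{1-2\theta}{K}+\frac{\theta}{\lambda}\Bigr)^{-1}.
\]

\begin{theorem}\label{thm:main}
Let \(c\in\{0,1\}\). There are \(\rho\in(0,1)\), a compact interval \(I\) with \(\lambda\) in its interior, and a real analytic function \(\Sigma\) on \(I\), given by the series \eqref{eq:Sigma}, with the following properties. Put
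\[
\sigma=\Sigma(\lambda),\qquad \varphi=-\Sigma'(\lambda)/L,\qquad
Z_n=\{\lfloor\theta n+\varphi\rfloor,\ \lfloor\theta n+\varphi\rfloor+1\}.
\]
\begin{enumerate}
\item[(i)] As \(n\to\infty\),
\begin{equation}\label{eq:exact}
M_n=\min_{z\in Z_n}\ \max_{\mu\in I}\ \bigl\{(n-2z)\beta(\mu)+z\alpha(\mu)+\Sigma(\mu)\bigr\}+O(\rho^n).
\end{equation}
In particular, with \(\|\cdot\|\) denoting the distance to the nearest integer,
\begin{equation}\label{eq:three}
M_n=\gamma n+\sigma+\frac{A\,\|\theta n+\varphi\|^2}{n}+O(n^{-2}).
\end{equation}
\item[(ii)] For all sufficiently large \(n\), the number \(z\) of zero coordinates of a minimizer belongs to \(Z_n\) and determines the minimizer up to rotation and scaling. After rotation, the minimizer is
\begin{equation}\label{eq:shape}
(x_1,\ldots,x_{N+1},\,0,\,a^{z-1}x_1,\,0,\,\ldots,\,0,\,ax_1,\,0),
\end{equation}
where \(N=n-2z\), the numbers \(a,x_1,\ldots,x_{N+1}\) are positive, and \(x_{N+1}=a^zx_1\).
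\end{enumerate}
\end{theorem}

Since \(0<\theta<1/2\), the coefficient of \(1/n\) in \eqref{eq:three} has no limit. For odd lengths, the first two terms give an inequality with no error term.

\begin{theorem}\label{thm:odd}
The constant \(\sigma\) is positive. For every odd \(n\ge3\) and every \(x\in X_n\),
\[
S_n(x)\ge\min\{\tau n,\ \gamma n+\sigma\}.
\]
This statement becomes false if \(\sigma\) is replaced by any larger constant.
\end{theorem}

Uncertified numerical values are \(\sigma\approx0.224\) for the Vasc sum and \(\sigma\approx0.123\) for the Shapiro sum; see Appendix~\ref{app:numbers}.

\subsection{Proof Strategy}

Two patterns compete. One is a geometric progression with \(x_i/x_{i+1}=r\). The other alternates zeros with a geometric progression satisfying \(x_i/x_{i+2}=\lambda\). The first decreases and the second increases, so a cyclic tuple needs both. The constant \(\sigma\) is the cost of the two transitions between them. The oscillating term appears because the number of zeros must be an integer.

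\textbf{Proof sketch.}
We begin by showing that a minimizer with \(M_n<\tau n\) has the shape \eqref{eq:shape}. We then write \(S_n-\gamma n\) as the cost of a closed path in \([0,1]\), and a parity argument gives the bound for odd \(n\). Next, we pass to the limit at the two ends of the positive block and obtain two boundary layers. Algebraic identities, together with a Schwarzian derivative estimate when \(c=1\), show that each layer is unique and nondegenerate. For large \(n\), this places every minimizer in a region where the problem is uniformly convex, and Lagrange duality in that region gives \eqref{eq:exact}.

\section{Reductions}

In this section we replace the cyclic sum by a cost on paths, and we prove the estimates that hold in every length.

\subsection{The Constants}

Put \(p_*=r/(1+r)\).

\begin{lemma}[Choice of the multiplier]\label{lem:constants}
The minimum defining \(\beta(\mu)\) is attained only at \(r(\mu)\). The root \(\lambda\) exists and is unique, and
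\[
0<\lambda<1<r<K,\qquad \gamma<\tau.
\]
If \(c=1\), then \(\lambda>7/10\) and \(p_*<5/9\).
\end{lemma}

\begin{proof}
We have \(\Lambda(1)=1-\kappa/4\) and \(\Lambda'(t)=1+\kappa(t-1)/(1+t)^3>1\) for \(t>1\). This gives the first assertion and \(\beta'(\mu)=-\log r(\mu)\). Hence
\[
(2\beta-\alpha)'(\mu)=\log\mu-2\log r(\mu)<0.
\]
At \(\mu=1-\kappa/4\) we have \(2\beta=1-c>\alpha\), and at \(\mu=1\) we have \(2\beta<1-c=\alpha\). So there is exactly one root, it is interior, and the displayed inequalities follow.

For \(c=1\), the values of \(2\beta-\alpha\) at \(\Lambda(6/5)\) and \(\Lambda(5/4)\) are \(0.010\ldots\) and \(-0.027\ldots\). Thus \(6/5<r<5/4\), and \(\lambda>\Lambda(6/5)>7/10\).
\end{proof}

\subsection{Boundary Reduction}

For a nonnegative sequence with no two consecutive zeros, write
\[
s_i=x_i+x_{i+1},\qquad p_i=\frac{x_i}{s_i},\qquad q_i=1-p_i,\qquad R_i=\frac{s_i}{s_{i+1}}.
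\]
Then \(p_{i+1}=R_iq_i\), and for \(x\in X_n\),
\begin{equation}\label{eq:Rp}
S_n(x)=\sum_i(R_i-\kappa p_{i+1}),\qquad \prod_iR_i=1.
\end{equation}

\begin{lemma}[Boundary reduction]\label{lem:boundary}
A minimizer exists. If \(M_n<\tau n\), every minimizer has a zero coordinate.
\end{lemma}

\begin{proof}
By \eqref{eq:Rp}, the ratios \(R_i\) are bounded above on a sublevel set, and hence also bounded away from zero. Sublevel sets are therefore compact modulo scaling.

Let \(x\) be a positive minimizer. Put
\[
y_i=1/s_{i+1},\qquad d_i=x_i-(1-\tau)x_{i+1}-\tau x_{i+2},\qquad w_i=d_iy_i^2,
\]
so that \(S_n-\tau n=\sum d_iy_i\). The critical point equations are
\[
y_i-(1-\tau)y_{i-1}-\tau y_{i-2}=w_{i-1}+w_{i-2}.
\]
For the Fourier coefficients at an \(n\)-th root of unity \(\omega\), they read
\[
(\omega-1)(\omega+\tau)\hat y(\omega)=(\omega+1)\hat w(\omega).
\]
If \(\omega=-1\), then \(\hat y(\omega)=0\). Otherwise \((\omega-1)(\omega+\tau)/(\omega+1)\) has real part \(\operatorname{Re}\omega-1\). Adding a constant to all coordinates does not change \(d_i\), so Parseval's identity gives
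\[
0\le\frac{d^2}{d\eps^2}S_n(x+\eps\mathbf 1)\Big|_{\eps=0}
=8\sum_iw_iy_i=-4\sum_i(y_i-y_{i+1})^2.
\]
Thus \(y\) is constant. Since \(\sum d_i=0\), we get \(S_n(x)=\tau n\).
\end{proof}

\subsection{Paths and Block Coordinates}

A \emph{step} \(p\to p'\) consists of two \emph{states} \(p,p'\in[0,1]\) and a \emph{ratio} \(R>0\) with \(p'=R(1-p)\). Its \emph{cost} is
\[
R-\lambda\log R-\kappa p'-\gamma.
\]
If \(p<1\), then \(p'>0\) and the states determine the ratio. In this case we denote the cost by \(\ell(p,p')\). If \(p=1\), then \(p'=0\) and the ratio is arbitrary, and we call the step a \emph{jump}.

A \emph{path} is a succession of steps, and its cost is the sum of their costs. A path determines a sequence \((x_i)\) up to scaling, through \(R_i=s_i/s_{i+1}\) and \(x_i=p_is_i\). A path is \emph{closed} if it ends in its initial state. By \eqref{eq:Rp}, points of \(X_n\) modulo scaling correspond to closed paths of length \(n\) whose ratios have product \(1\). The cost of such a path is \(S_n-\gamma n\).

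For a word \(u\in\R^N\), where \(N\ge0\), put \(t_i=e^{u_i}\) and \(p_i=t_i/(1+t_i)\), so that \(t_i=x_i/x_{i+1}\). Put also \(t_0=p_0=0\) and \(p_{N+1}=1\), and define
\[
E_\mu(u)=\sum_{i=1}^N\bigl(t_ip_{i+1}-cp_i-\mu u_i\bigr).
\]

\begin{lemma}[Single block reduction]\label{lem:block}
Tuples of the shape \eqref{eq:shape}, modulo scaling, correspond to pairs \((u,a)\in\R^N\times\R_{>0}\) with
\begin{equation}\label{eq:constraint}
\sum_{i=1}^Nu_i+z\log a=0.
\end{equation}
For such a pair and every real \(\mu\),
\begin{equation}\label{eq:lagrangian}
S_n=E_\mu(u)+z(a-\mu\log a-c).
\end{equation}
If \(M_n<\tau n\), every minimizer has this shape after rotation, and for \(1\le i\le N\),
\begin{equation}\label{eq:EL}
t_ip_{i+1}+(t_{i-1}-c)p_iq_i=a.
\end{equation}
The left side of \eqref{eq:EL} also equals \(R_ip_i+R_{i-1}q_i-\kappa p_iq_i\).
\end{lemma}

\begin{proof}
A tuple with \(z\ge1\) zeros consists of \(z\) positive blocks. Record the logarithms of the successive quotients \(x_i/x_{i+1}\) in the \(j\)-th block as a word \(u^{(j)}\), which is empty if the block has one entry. Let \(a_j\) be the last entry of this block divided by the first entry of the next. The words have total length \(n-2z\). The only other restriction is that their entries and the numbers \(\log a_j\) have sum zero. Direct substitution gives
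\[
S_n=\sum_{j=1}^z\bigl(E_0(u^{(j)})+a_j-c\bigr).
\]
This proves the first two assertions.

Suppose that two words \(u,u'\) are nonempty. Replacing them by their concatenation and an empty word preserves both restrictions. It lowers the sum by \(e^{u_{\rm last}}(1-p_1')>0\). So a minimizer has at most one nonempty word. Its numbers \(a_j\) are equal by the AM-GM inequality. Finally, \eqref{eq:EL} is the Lagrange condition for the constraint \eqref{eq:constraint}.
\end{proof}

\subsection{Closed Paths}

Put \(\psi(t)=t-1-\log t\). The step \(p_*\to p_*\) has ratio \(r\) and cost \(0\). Since \(2\gamma=\alpha(\lambda)\), the loop \(0\to1\to0\) with jump ratio \(a\) has cost \(\lambda\psi(a/\lambda)\).

\begin{lemma}[Insertion]\label{lem:insert}
Let \(p\to p'\) be a step with \((p-p_*)(p'-p_*)\ge0\). Inserting the state \(p_*\) between \(p\) and \(p'\) does not raise the cost. Unless \(p=p'=p_*\), inserting a suitable state \(m\in(0,1)\) strictly lowers it.
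\end{lemma}

\begin{proof}
The step is not a jump. The only part of \(\ell(p,p')\) that is not a sum of functions of one state is \(p'/(1-p)\). Therefore
\[
\ell(p,m)+\ell(m,p')-\ell(p,p')
=\ell(m,m)-\Bigl(\frac1{1-p}-\frac1{1-m}\Bigr)(p'-m).
\]
The function \(\ell(m,m)\) and its derivative vanish at \(m=p_*\). The right side is negative there if neither \(p\) nor \(p'\) equals \(p_*\). If exactly one of them does, the right side has a simple zero at \(m=p_*\).
\end{proof}

\begin{lemma}[Cost of closed paths]\label{lem:closed}
Let \(\eps>0\). There is \(\eta>0\) for which the following hold.
\begin{enumerate}
\item[(i)] Every closed path has nonnegative cost. On paths whose costs are bounded above, the ratios lie in a fixed compact subset of \((0,\infty)\).
\item[(ii)] A closed path with \(k\) states at distance at least \(\eps\) from \(\{0,p_*,1\}\) has cost at least \(\eta k\).
\item[(iii)] For closed paths with bounded cost, ratio product \(1\), and length tending to infinity, the number of states within \(\eps\) of \(p_*\) tends to infinity.
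\item[(iv)] A closed path through \(p_*\) with cost less than \(\eta\) stays within \(\eps\) of \(p_*\).
\end{enumerate}
\end{lemma}

\begin{proof}
For \(p,p'\in(0,1)\), put \(q=1-p\), \(q'=1-p'\), and \(P=pp'/(qq')\). Using \(p+p'-1=(P-1)qq'\), we find
\[
W(p,p'):=\ell(p,p')+\ell(p',p)=\lambda\psi(P/\lambda)+(P+c)(1-P)qq'.
\]
If \(P\le1\), both terms are nonnegative. If \(P\ge1\), we use \(qq'\le(1+\sqrt P)^{-2}\), where equality means \(p=p'\), and obtain
\[
W\ge2\bigl(B(\sqrt P)-\lambda\log\sqrt P-\gamma\bigr)\ge0.
\]
Thus \(W\ge0\), and a bound on \(W\) bounds \(|\log P|\). Moreover, if \(W\to0\), then along a subsequence either \(p,p'\to p_*\), or else \(P\to\lambda\) and \((p,p')\) tends to \((0,1)\) or \((1,0)\).

A jump of ratio \(a\) may be replaced by the step \(1-\delta\to a\delta\), with an arbitrarily small effect on costs and ratios. So consider a closed path with states in \((0,1)\), sorted as \(p_{(1)}\le\cdots\le p_{(m)}\). The rearrangement inequality for \(\sum p_{i+1}/(1-p_i)\) shows that its cost is at least
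\[
\frac12\sum_{j=1}^mW\bigl(p_{(j)},p_{(m+1-j)}\bigr).
\]
This gives the first assertion of (i), and also (ii).

The values \(P_j\) of these pairs satisfy \(\prod P_j=(\prod R_i)^2\). In the situation of (iii), the numbers \(\log P_j\) and their sum are therefore bounded. All but boundedly many \(j\) satisfy \(|p_{(j)}-p_*|<\eps/2\) or \(P_j<(1+\lambda)/2<1\). A positive proportion must then satisfy the first condition, which proves (iii).

Any path from \(p\) to \(p'\) can be closed by the steps
\[
p'\to(1-p')/2\to1-p/2\to p,
\]
with ratios in \([1/2,2]\). Hence the costs of all paths have a common lower bound. An upper bound for the cost of a path thus bounds the cost of each of its steps, and this completes (i).

Suppose that (iv) fails. Then there are closed paths through \(p_*\) that leave its \(\eps\)-neighborhood and have costs tending to zero. By (ii), along a subsequence they contain steps \(p\to p'\) with \(p\) tending to \(p_*\) and \(p'\) tending to \(0\) or \(1\). The bound on the ratios excludes the limit \(0\). By Lemma~\ref{lem:insert} for the step \(p_*\to1\), and by continuity, inserting one state lowers the costs by a fixed amount. This produces a closed path of negative cost, contrary to (i).
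\end{proof}

\subsection{The Transition Cost}

Let \(\sigma_0\) be the infimum of the costs of closed paths that visit both \(0\) and \(p_*\). Lemma~\ref{lem:closed}(iv) gives \(\sigma_0>0\). We will see that \(\sigma_0=\sigma\).

\begin{proposition}[Transition cost bounds]\label{prop:sigma}
For every odd \(n\ge3\), we have \(M_n\ge\min\{\tau n,\gamma n+\sigma_0\}\). As \(n\to\infty\) through all integers, \(M_n\le\gamma n+\sigma_0+o(1)\).
\end{proposition}

\begin{proof}
Let \(n\) be odd and \(M_n<\tau n\). The closed path of a minimizer visits \(0\), by Lemma~\ref{lem:boundary}. Its length is odd, so some step has \((p-p_*)(p'-p_*)\ge0\). Inserting \(p_*\) there shows that its cost is at least \(\sigma_0\).

For the upper bound, fix a closed path through \(0\) and \(p_*\). Insert \(j=\lfloor\theta n\rfloor\) loops \(0\to1\to0\) with jump ratio \(a\), and \(k\) steps \(p_*\to p_*\), where \(k\) makes the total length \(n\). Since
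\begin{equation}\label{eq:balance}
(1-2\theta)\log r+\theta\log\lambda=0,
\end{equation}
we have \(k\log r+j\log\lambda=O(1)\). The ratio product is therefore \(1\) for some \(a=\lambda+O(1/n)\). The added cost is \(j\lambda\psi(a/\lambda)=O(1/n)\).
\end{proof}

Because \(\gamma<\tau\), it follows that \(M_n<\tau n\) for all large \(n\).

\section{Boundary Layers}

We now study the two ends of the positive block as \(n\to\infty\). Once their limits are known to be unique and nondegenerate, the main theorem reduces to a convex problem.

\subsection{Limits of Minimizers}

An \emph{entrance layer} is an infinite path \(p_0=0,p_1,p_2,\ldots\), and an \emph{exit layer} is an infinite path \(\ldots,p_{-3},p_{-2},p_{-1}=1\), subject to the conditions below. In both cases the associated sequence has \(x_0=0\).
\begin{enumerate}
\item[(L1)] \(p_i\to p_*\) as \(|i|\to\infty\).
\item[(L2)] No finite portion can be replaced by a cheaper path, of any length, with the same ends.
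\item[(L3)] The derivative of the cost with respect to each \(x_i\), \(i\ne0\), vanishes.
\item[(L4)] \(x_i>0\) whenever \(|i|\notin\{0,2\}\).
\end{enumerate}
Condition (L3) makes sense because only finitely many steps involve \(x_i\), and their costs are smooth wherever the sums \(s_j\) are positive. A layer is \emph{positive} if \(x_i>0\) for all \(i\ne0\). If a layer is not positive, deleting the loop of length two at its finite end gives a positive layer.

\begin{proposition}[Convergence to layers]\label{prop:limits}
Take any sequence of minimizers with \(n\to\infty\), written as in Lemma~\ref{lem:block}. Then \(N\to\infty\) and \(a\to\lambda\). For every \(\eps>0\), there is \(J\) such that, for large \(n\),
\[
|p_i-p_*|<\eps\qquad(J\le i\le N-J).
\]
Along a subsequence, the paths \(p_0,p_1,\ldots\) and \(\ldots,p_N,p_{N+1}\) converge step by step to an entrance layer and an exit layer.
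\end{proposition}

\begin{proof}
The closed paths of the minimizers have cost at most \(\sigma_0+o(1)\). Their ratios lie in a compact set, so replacing a state \(p_*+o(1)\) by \(p_*\) changes the cost by \(o(1)\).

Suppose that \(1\le j_1<j_2\le N\) and that \(p_{j_1},p_{j_2}\to p_*\). Replace both states by \(p_*\). The path splits into two closed paths. One visits \(0\) and \(p_*\), so the other has cost \(o(1)\). By Lemma~\ref{lem:closed}(iv),
\begin{equation}\label{eq:trap}
\max_{j_1\le i\le j_2}|p_i-p_*|\to0.
\end{equation}
Lemma~\ref{lem:closed}(iii) provides such indices with \(j_2-j_1\to\infty\). Thus \(N\to\infty\), and \eqref{eq:EL} at \(j_1+1\) gives \(a\to\Lambda(r)=\lambda\).

Next, five consecutive states among \(p_0,\ldots,p_{N+1}\) cannot all approach \(\{0,1\}\) along a subsequence. Otherwise their limits would alternate, and for some \(i\) we would have
\[
(p_{i-2},p_{i-1},p_i,p_{i+1})\to(0,1,0,1).
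\]
The second form of \eqref{eq:EL}, at \(i-1\), gives \(R_{i-1}\to\lambda\). After scaling, \((x_{i-2},\ldots,x_{i+2})\) then tends to \((0,\lambda,0,1,0)\). Hence
\[
\frac{\partial S_n}{\partial x_i}
=\frac1{s_{i+1}}-\frac c{s_i}-\frac{x_{i-1}-cx_i}{s_i^2}-\frac{x_{i-2}-cx_{i-1}}{s_{i-1}^2}
\longrightarrow(1-\lambda)\Bigl(1+\frac c\lambda\Bigr)>0.
\]
This is impossible, because \(x_i>0\) forces the derivative to vanish.

Combine this fact with Lemma~\ref{lem:closed}(ii). For each small \(\eps'>0\), there is \(J\) such that, for large \(n\), the first \(J\) and the last \(J\) states of the block each include a state within \(\eps'\) of \(p_*\). Since \eqref{eq:trap} applies along every subsequence, the uniform estimate follows.

A diagonal argument now gives limiting paths at both ends, and they satisfy (L1). They satisfy (L3) because \(\partial E_\lambda/\partial x_i=0\) for \(2\le i\le N\), while \(x_i\,\partial E_\lambda/\partial x_i=\pm(a-\lambda)\) for \(i=1,N+1\).

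Suppose that a portion of a limit could be made cheaper by \(\delta>0\). Enlarge the portion so that it reaches the finite end of the limit and, at its other end, contains an unchanged step between states in \((0,1)\). The same replacement then saves \(\delta-o(1)\) in the paths of the minimizers. The new closed paths still visit \(0\) and a state tending to \(p_*\). This contradicts the definition of \(\sigma_0\) and proves (L2).

Finally, a further zero in a limit produces a loop based at its finite end. By (L2), this loop has cost zero. By Lemma~\ref{lem:closed}(ii) and (iv), all its states lie in \(\{0,1\}\). Five consecutive such states were excluded above, so the loop has length two. This proves (L4).
\end{proof}

Along a layer, (L3) says that the left side of \eqref{eq:EL} is independent of \(i\) on the infinite run of states in \((0,1)\). By (L1), its value is \(\lambda\). The Jacobian of this left side in the variables \(u_i=\log t_i\) is the Hessian of the cost. It is tridiagonal, with positive off-diagonal entries \(t_ip_{i+1}q_{i+1}\). At the constant state \(p_*\), the off-diagonal entries are \(p_*^2\) and the row sums are \(K\). Since \(K>r\),
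\begin{equation}\label{eq:hyp}
\frac{K-2p_*^2}{p_*^2}>r+\frac1r>2.
\end{equation}

\begin{lemma}[Exponential decay]\label{lem:decay}
Along a layer, \(u_i-\log r\) decays exponentially. So does every bounded solution of the linearization of \eqref{eq:EL} with \(a\) fixed.
\end{lemma}

\begin{proof}
Let \(e\) be either sequence. By \eqref{eq:hyp} and the mean value theorem, there is \(\vartheta<1/2\) with \(|e_i|\le\vartheta(|e_{i-1}|+|e_{i+1}|)\) for large \(|i|\). Hence
\(\sup_{|i|\ge k}|e_i|\le2\vartheta\sup_{|i|\ge k-1}|e_i|\) for large \(k\).
\end{proof}

\subsection{Denominator Coordinates}

Fix a positive layer. By Lemma~\ref{lem:decay}, we may scale every layer so that \(s_ir^i\to1\) exponentially. Since \(r>1\),
\begin{equation}\label{eq:invert}
x_i=\sum_{j\ge i}(-1)^{j-i}s_j,
\end{equation}
where the sum stops at \(j=-1\) for an exit layer. Let \(\mathcal I=\{i\le-1\}\) for an exit layer and \(\mathcal I=\{i\ge2\}\) for an entrance layer. For \(w\in\ell^1(\mathcal I)\), replace \(s_i\) by \(s_ie^{w_i}\), and define \(x_i\) for \(i\in\mathcal I\) by \eqref{eq:invert}. Each \(R_i\) and each \(p_i\) then becomes a linear combination of the functions \(e^{w_j-w_k}\).

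For an entrance layer, the variable \(x_1\) remains. With \(b=x_1/s_2\), the first two steps cost \(g(b,p_2)-cp_2-2\gamma\), where
\[
g(b,p)=b-\lambda\log b-\frac{cb}{b+p}.
\]
For \(p\ge0\) we have \(\partial_b^2g>0\). So (L3) says that \(b\) minimizes \(g(\cdot,p_2)\), and we choose \(b\) in this way for every \(w\). The function \(G(p)=\min_bg(b,p)\) extends analytically to a neighborhood of \([0,\infty)\). Write
\[
\pi(w)=\sum_{j\ge2}(-1)^j\frac{s_j}{s_2}\,e^{w_j-w_2}
\]
for the perturbed value of \(p_2\).

The total change in cost now has the form
\begin{equation}\label{eq:Phi}
\Phi(w)=\sum_{i,j\in\mathcal I}T_{ij}\bigl(e^{w_j-w_i}-1\bigr)+l(w)+G(\pi(w))-G(\pi(0)),
\end{equation}
with \(T_{ij}=O(r^{-|i-j|})\). Here \(l(w)=-\lambda w_2\) for an entrance layer. For an exit layer, \(l(w)=\lambda w_{-1}\) and the terms with \(G\) are absent. They also vanish when \(c=0\), because \(G\) is then constant.

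The function \(\Phi\) is smooth on its open domain in \(\ell^1\). Formula \eqref{eq:invert} is an isomorphism for the weighted norm \(\sum r^i|\cdot|\), so perturbations of finitely many \(x_i\) are dense. Hence (L2) shows that \(0\) is a local minimum of \(\Phi\). In the same way, any layer \(x'\) of the same kind gives a point \(w'=\log(s'/s)\in\ell^1\) with
\begin{equation}\label{eq:stable}
\Phi'(w')=0,\qquad \Phi''(w')\ge0.
\end{equation}
If \(x'\) is not positive, the first condition comes from (L3). Condition (L2) then gives the second on the open half-space of directions that increase the extra zero, which suffices for a quadratic form.

The remaining case of \(G\) is controlled by a one-variable estimate.

\begin{lemma}[Schwarzian bound]\label{lem:schwarz}
Every entrance layer has \(p_2\in[0,p_*]\). If \(c=1\), then on \([0,p_*]\),
\begin{equation}\label{eq:local}
G''<0,\qquad 3(G''')^2<2G''G''''.
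\end{equation}
Moreover, for \(p,p'\in[0,p_*]\), the mean value \(\bar G\) of \(G''\) between \(p\) and \(p'\) satisfies
\begin{equation}\label{eq:global}
\bar G^2\le G''(p)G''(p').
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:insert} and (L2), applied to the first two steps, give \(p_1>p_*\) and then \(p_2<p_*\).

Let \(c=1\). At the minimizing \(b\), put \(k=p/b\) and \(y=1/(1+k)\). The equation \(\partial_bg=0\) reads \(b=\lambda+k/(1+k)^2\). Therefore
\[
p=\lambda k+\frac{k^2}{(1+k)^2},\qquad
G'(p)=\frac1{Q(k)},\qquad Q(k)=\lambda(1+k)^2+k.
\]
Both \(p\) and \(Q\) have positive derivative in \(k\), so \(G''<0\). At \(k=3/5\), Lemma~\ref{lem:constants} gives \(p>21/50+9/64>5/9>p_*\). Thus \(5/8\le y\le1\) on the interval in question. With dots for derivatives in \(k\),
\[
\dot p=\lambda+2y^2(1-y)\le\frac{35}{27},\qquad
\dddot p=-12y^4(2y-1),\qquad
0<\frac{\ddot Q}{\dot Q}\le\frac{2y}{2+y}.
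\]
Let \(\mathcal Sf=f'''/f'-\frac32(f''/f')^2\) be the Schwarzian derivative. Its chain rule gives
\[
(\mathcal SG')\,\dot p^2=\mathcal SQ-\mathcal Sp
\ge\frac{27}{35}\cdot12y^4(2y-1)-\frac{6y^2}{(2+y)^2}.
\]
The right side is positive if \(2y^2(2y-1)(2+y)^2>35/27\). This last expression increases with \(y\) and exceeds \(4/3\) at \(y=5/8\). Hence \(\mathcal SG'>0\), which proves \eqref{eq:local}.

It follows that \(h=|G''|^{-1/2}\) is concave, because \(h''=-\frac12h\,\mathcal SG'\). Consequently,
\[
|\bar G|\le\int_0^1\bigl((1-t)h(p)+th(p')\bigr)^{-2}dt=\frac1{h(p)h(p')},
\]
which is \eqref{eq:global}.
\end{proof}

\subsection{Uniqueness and Nondegeneracy}\label{sec:rigid}

\begin{lemma}[No null direction]\label{lem:null}
At a positive layer, \(\Phi''(0)[v,v]>0\) for every nonzero \(v\in\ell^1(\mathcal I)\).
\end{lemma}

\begin{proof}
Suppose that \(\Phi''(0)[v,v]=0\). Since the form is semidefinite, \(\Phi''(0)[v,\cdot]=0\). For small \(\eps\), put \(\zeta=1+\eps v\) and \(w=\log\zeta\). In the entrance case, put also \(p=\pi(0)\) and \(\xi_\pm=\pi(\pm w)-p\). We use
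\[
\frac{\zeta_j}{\zeta_i}+\frac{\zeta_i}{\zeta_j}-2=-(\zeta_j-\zeta_i)(\zeta_j^{-1}-\zeta_i^{-1}),
\qquad
\pi'(0)[\zeta^{\pm1}-1]=\zeta_2^{\pm1}\xi_\pm.
\]
Applied term by term to \eqref{eq:Phi}, these identities give
\begin{multline*}
\Phi(w)+\Phi(-w)+\Phi''(0)[\zeta-1,\zeta^{-1}-1]\\
=G(p+\xi_+)+G(p+\xi_-)-2G(p)-G'(p)(\xi_++\xi_-)+G''(p)\xi_+\xi_-.
\end{multline*}
The Hessian term on the left is zero. The right side is zero except for an entrance layer with \(c=1\). In that case, with \(\delta=\xi_++\xi_-\), it equals
\[
\tfrac12G''(p)\,\delta^2+\tfrac12G'''(p)\,\delta\xi_+^2+\tfrac1{12}G''''(p)\,\xi_+^4+o(\delta^2+\xi_+^4).
\]
By \eqref{eq:local}, the quadratic form in \((\delta,\xi_+^2)\) is negative definite. In every case, therefore, \(\Phi(w)+\Phi(-w)\le0\) for small \(\eps\).

As \(\Phi\ge0\) near \(0\), the point \(w\) is itself a local minimum. So the perturbed sequence satisfies \eqref{eq:EL} with \(a=\lambda\), that is,
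\begin{equation}\label{eq:ELx}
\frac{x_i}{s_{i+1}}+\frac{x_{i+1}}{s_i}\cdot\frac{x_{i-1}-cx_i}{s_i}=\lambda.
\end{equation}
For indices in \(\mathcal I\), the perturbed \(x_i\) and \(s_i\) are affine in \(\eps\). Let \(\dot u_i\) be the derivative of \(u_i\) at \(\eps=0\). The sequence \(\dot u\) solves the linearized recurrence.

Take \(|i|\) large, and suppose that \(v_i\ne v_{i+1}\). Regard \eqref{eq:ELx} as an identity in \(\eps\) on the Riemann sphere. The first term can have a pole only at \(-1/v_{i+1}\), and the second only at \(-1/v_i\). Both terms are therefore constant. The second is nonzero, since \(t_{i-1}\) is close to \(r>c\). Its two factors have no pole except at one common point, so each factor is constant. In particular \(q_i\) is constant, and \(\dot u_i=0\).

Differentiating \(\log R_i=\log p_{i+1}-\log q_i\) gives \(v_i-v_{i+1}=p_i\dot u_i+q_{i+1}\dot u_{i+1}\). We have thus shown that, for large \(|i|\),
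\[
\dot u_i\ne0\quad\Longrightarrow\quad
\dot u_{i+1}=-\frac{p_i}{q_{i+1}}\,\dot u_i=-(r+o(1))\,\dot u_i.
\]
If \(\dot u_{i-1}\ne0\), we can apply this twice. The linearized recurrence at \(i\) then gives
\[
(K-2p_*^2)/p_*^2=r+1/r+o(1),
\]
which contradicts \eqref{eq:hyp} for large \(|i|\). Hence \(\dot u_i=0\) for all large \(|i|\), and the linearized recurrence gives \(\dot u=0\). Then \(v\) is constant, and so \(v=0\).
\end{proof}

\begin{proposition}[Rigidity of the layers]\label{prop:rigid}
There is exactly one entrance layer and exactly one exit layer, and both are positive. At each of them, the Hessian \(H\) of the cost in the variables \(u_i\) is bounded below on \(\ell^2\) by a positive constant.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:limits} gives a layer of each kind, and hence a positive one. Use it to define \(\Phi\). Let \(x'\) be any layer of the same kind, and put \(\zeta=s'/s\), \(w'=\log\zeta\), and \(v=\zeta-1\). For a function \(f\) of \(w\), define
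\[
\Delta f=f''(0)[v,v]+f''(w')[v,v]+f'(0)[\zeta^2-1]-f'(w')[\zeta^2-1].
\]
The operator \(\Delta\) annihilates linear functions. It also annihilates \(e^{w_j-w_i}\), because
\[
(\zeta_j-\zeta_i)^2\Bigl(1+\frac{\zeta_j}{\zeta_i}\Bigr)
+(\zeta_j^2-\zeta_i^2)\Bigl(1-\frac{\zeta_j}{\zeta_i}\Bigr)=0.
\]
So \(\Delta\Phi=0\), except for an entrance layer with \(c=1\). In that case, put
\[
p=\pi(0),\qquad p'=\pi(w'),\qquad
\xi=\pi'(0)[v]=\zeta_2(p'-p),\qquad \xi'=\pi'(w')[v].
\]
A termwise computation gives
\[
\pi''(0)[v,v]+\pi'(0)[\zeta^2-1]=2\zeta_2\xi'=\pi'(w')[\zeta^2-1]-\pi''(w')[v,v].
\]
By the chain rule and Lemma~\ref{lem:schwarz},
\[
\Delta\Phi=G''(p)\,\xi^2-2\bar G\,\xi\xi'+G''(p')\,\xi'^2\le0.
\]
In every case \(\Delta\Phi\le0\), and \eqref{eq:stable} forces \(\Phi''(0)[v,v]=0\). Lemma~\ref{lem:null} gives \(v=0\). The two layers therefore agree on \(\mathcal I\), and in the entrance case \(x_1\) is determined by the other entries. This proves uniqueness and positivity.

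By (L2), \(H\ge0\). Also, \(H\) is a compact perturbation of a tridiagonal Toeplitz matrix that is bounded below by \(K-4p_*^2>0\). If \(H\) had no positive lower bound, it would therefore have a nonzero null vector \(\dot u\in\ell^2\). By Lemma~\ref{lem:decay}, this vector decays exponentially. It comes from a summable variation of \((\log x_i)\), and thus gives a variation \(v\in\ell^1\) of \(w\). The Hessian at a critical point does not depend on the coordinates, and optimizing \(x_1\) can only lower it. Hence \(\Phi''(0)[v,v]\le0\), and \(v=0\) by Lemma~\ref{lem:null}. So \(\dot u_i=0\) for large \(|i|\), and the equation \(H\dot u=0\) gives \(\dot u=0\), a contradiction.
\end{proof}

\subsection{Joining the Layers}

For \(\mu\) near \(\lambda\), consider \eqref{eq:EL} with \(a=\mu\) on two half-lines: for \(i\ge1\) with \(t_0=0\), and for \(i\le-2\) with \(p_{-1}=1\). Write \(u_i=\log r(\mu)+e_i^\pm\), with the sign \(+\) on the first half-line. Each system is analytic in \((e^\pm,\mu)\in\ell^2\times\mathbb C\). At \(\mu=\lambda\) it is solved by the corresponding layer, where its derivative \(H\) is invertible by Proposition~\ref{prop:rigid}.

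The implicit function theorem gives analytic solutions \(e^\pm(\mu)\), real for real \(\mu\). The proof of Lemma~\ref{lem:decay} shows that they decay exponentially, uniformly in a complex neighborhood of \(\lambda\). Along these solutions, define
\begin{equation}\label{eq:Sigma}
\Sigma(\mu)=\Bigl(\sum_{i\ge1}+\sum_{i\le-2}\Bigr)\bigl(t_ip_{i+1}-cp_i-\mu u_i-\beta(\mu)\bigr).
\end{equation}
The series converges exponentially and uniformly, so \(\Sigma\) is analytic near \(\lambda\). Define a word \(\bar u(\mu)\in\R^N\) by
\[
\bar u_i(\mu)=\log r(\mu)+e_i^+(\mu)+e^-_{i-N-2}(\mu).
\]
Below, the constant \(\rho<1\) may increase from one occurrence to the next.

\begin{lemma}[Convex neighborhood]\label{lem:cube}
There are \(\eps_0>0\) and a compact interval \(I\), with \(\lambda\) in its interior, such that the following holds for large \(N\) and all \(\mu\in I\). The function \(E_\mu\) has a unique minimum point \(u(\mu)\) on the cube
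\[
U_N=\{u\in\R^N:\ \|u-\bar u(\lambda)\|_\infty\le\eps_0\}.
\]
This point is continuous in \(\mu\). Uniformly in \(\mu\in I\),
\[
u(\mu)=\bar u(\mu)+O(\rho^N),\qquad
E_\mu(u(\mu))=N\beta(\mu)+\Sigma(\mu)+O(\rho^N).
\]
\end{lemma}

\begin{proof}
The Hessian of \(E_\mu\) does not depend on \(\mu\). Let \(H_N\) be its quadratic form at \(\bar u(\lambda)\). Choose sequences \(\chi_+\) and \(\chi_-\), supported in \(i\le2N/3\) and \(i\ge N/3\) respectively, with \(\chi_+^2+\chi_-^2=1\) and increments \(O(1/N)\). Since \(H_N\) is tridiagonal with bounded entries,
\[
H_N[v]=H_N[\chi_+v]+H_N[\chi_-v]+O(N^{-1})\|v\|_2^2.
\]
On each support, the entries of \(H_N\) differ by \(o(1)\) from those of the Hessian at one layer. Proposition~\ref{prop:rigid} therefore bounds \(H_N\) below by a positive constant independent of large \(N\). The Hessian entries are uniformly Lipschitz for \(\|\cdot\|_\infty\) on bounded sets. Thus \(E_\mu\) is uniformly strongly convex on \(U_N\) when \(\eps_0\) is small.

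Choose \(I\) so that \(\|\bar u(\mu)-\bar u(\lambda)\|_\infty\le\eps_0/2\) for \(\mu\in I\). On each half of the index range, \(\bar u(\mu)\) is exponentially close to one half-line solution. Hence
\[
\|\nabla E_\mu(\bar u(\mu))\|_2=O(\rho^N),\qquad
E_\mu(\bar u(\mu))=N\beta(\mu)+\Sigma(\mu)+O(\rho^N).
\]
All the assertions now follow from strong convexity.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:odd}}

It remains to solve the convex problem for each number of zeros and to compare the values.

\begin{proof}
By Propositions~\ref{prop:limits} and~\ref{prop:rigid}, every sequence of minimizers satisfies
\[
\|u-\bar u(\lambda)\|_\infty\to0,\qquad a\to\lambda.
\]
The constraint \eqref{eq:constraint} then gives \((n-2z)\log r+z\log\lambda=o(n)\). So for large \(n\), every minimizer has \(u\in U_N\) and \(z=\theta n+o(n)\).

Take any integers \(z=\theta n+o(n)\), put \(N=n-2z\), and define
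\[
\Psi_{n,z}(\mu)=N\beta(\mu)+z\alpha(\mu)+\Sigma(\mu).
\]
Let \(M_{n,z}\) be the minimum of \(S_n\) over the pairs \((u,a)\) that satisfy \eqref{eq:constraint} and \(u\in U_N\). The function \(a-\mu\log a-c\) has minimum \(\alpha(\mu)\), attained only at \(a=\mu\). By \eqref{eq:lagrangian} and Lemma~\ref{lem:cube},
\[
M_{n,z}\ge\max_I\Psi_{n,z}-O(\rho^n).
\]
On the other hand, uniformly on \(I\),
\[
\sum_iu_i(\mu)+z\log\mu=n\bigl((1-2\theta)\log r(\mu)+\theta\log\mu\bigr)+o(n).
\]
The coefficient of \(n\) is strictly increasing in \(\mu\), and it vanishes at \(\lambda\) by \eqref{eq:balance}. So the left side vanishes at some \(\mu\in I\). For this \(\mu\), the pair \((u(\mu),\mu)\) satisfies \eqref{eq:constraint} and is the unique minimum point of \eqref{eq:lagrangian} on \(U_N\times\R_{>0}\). It is therefore the only pair that attains \(M_{n,z}\), and
\begin{equation}\label{eq:Mnz}
M_{n,z}=\max_I\Psi_{n,z}+O(\rho^n).
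\end{equation}
In particular, for large \(n\), a minimizer is determined by \(z\) up to rotation and scaling.

Put \(D=z-\theta n-\varphi=o(n)\). From \(\beta'=-\log r(\mu)\) and \(\alpha'=-\log\mu\), we obtain
\[
\Psi_{n,z}(\lambda)=\gamma n+\sigma,\qquad
\Psi_{n,z}'(\lambda)=LD,\qquad
\Psi_{n,z}''(\lambda)=-\frac NK-\frac z\lambda+O(1).
\]
On \(I\), the function \(-\Psi_{n,z}''\) lies between two positive multiples of \(n\), and \(\Psi_{n,z}'''=O(n)\). Hence \(\max_I\Psi_{n,z}-\gamma n-\sigma\) lies between two positive multiples of \(D^2/n\). For bounded \(D\), Taylor's formula gives
\[
\max_I\Psi_{n,z}=\gamma n+\sigma+\frac{AD^2}{n}+O(n^{-2}).
\]
Some \(z\in Z_n\) has \(|D|\le1/2\), while every \(z\notin Z_n\) has \(|D|\ge1\). Comparing the values \eqref{eq:Mnz}, we see first that a minimizer has bounded \(D\), and then that it has \(z\in Z_n\). This proves \eqref{eq:exact}, \eqref{eq:three}, and part (ii) of Theorem~\ref{thm:main}.

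Finally, \(M_n-\gamma n\to\sigma\) by \eqref{eq:three}, whereas Proposition~\ref{prop:sigma} shows that \(M_n-\gamma n\to\sigma_0\) along odd \(n\). Thus \(\sigma=\sigma_0>0\), and the same proposition gives the inequality of Theorem~\ref{thm:odd}. With a larger constant, the inequality fails for all large odd \(n\), by \eqref{eq:three} and \(\gamma<\tau\).
\end{proof}

\section{Limitations}

The proof of Theorem~\ref{thm:main} uses compactness. It gives neither an explicit length beyond which part (ii) holds nor explicit constants in the error terms. Theorem~\ref{thm:odd} holds for every odd \(n\ge3\), but it is not asserted for even \(n\). The constants \(\sigma\) and \(\varphi\) are defined exactly, but we have not certified their decimal values. For the Vasc sum, those values indicate that \(\gamma n+\sigma\) changes sign near \(n=10.2\). A certified bound \(\sigma\ge0.2\) would thus make the theorem of \cite{GQCF} a special case of Theorem~\ref{thm:odd}. We do not claim that deduction here.

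\begin{thebibliography}{99}
\bibitem{ALD} S. Aubry and P. Y. Le Daeron, The discrete Frenkel--Kontorova model and its extensions I, \emph{Physica D} 8 (1983), 381--422.
\bibitem{BC} A. Braides and M. Cicalese, Surface energies in nonconvex discrete systems, \emph{Math. Models Methods Appl. Sci.} 17 (2007), 985--1037.
\bibitem{BM} P. J. Bushell and J. B. McLeod, Shapiro's cyclic inequality for even \(n\), \emph{J. Inequal. Appl.} 7 (2002), 331--348.
\bibitem{Drinfeld} V. G. Drinfel'd, A cyclic inequality, \emph{Math. Notes} 9 (1971), 68--71.
\bibitem{Elbert} \'A. Elbert, On a cyclic inequality, \emph{Period. Math. Hungar.} 4 (1973), 163--168.
\bibitem{GL} E. K. Godunova and V. I. Levin, A cyclic sum with 12 terms, \emph{Math. Notes} 19 (1976), 510--517.
\bibitem{GQCF} D. Guo, R. Qiu, Y. Cao and R. Feng, A finite certificate for the positive \(n=9\) Vasc inequality, arXiv:2606.06136 (2026).
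\bibitem{GQCFG} D. Guo, R. Qiu, Y. Cao, R. Feng and X.-S. Gao, Exact rational certificates and a Lean formalization of the eleven-variable Vasc inequality, arXiv:2610.13463 (2026).
\bibitem{Nowosad} P. Nowosad, Isoperimetric eigenvalue problems in algebras, \emph{Comm. Pure Appl. Math.} 21 (1968), 401--465.
\bibitem{SadovShallit} S. Yu. Sadov, On Shallit's minimization problem, \emph{Mat. Zametki} 110 (2021), 386--404.
\bibitem{SadovSurvey} S. Sadov, Three steps away from Shapiro's problem: lower bounds for graphic sums with functions `max' or `min' in denominators, arXiv:2106.10877 (2021).
\bibitem{Shapiro} H. S. Shapiro, Advanced problem 4603, \emph{Amer. Math. Monthly} 61 (1954), 571.
\bibitem{Troesch80} B. A. Troesch, The shooting method applied to a cyclic inequality, \emph{Math. Comp.} 34 (1980), 175--184.
\bibitem{Troesch89} B. A. Troesch, The validity of Shapiro's cyclic inequality, \emph{Math. Comp.} 53 (1989), 657--664.
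\bibitem{XuYu} T. Xu and W. Yu, A finite certificate for the positive \(n=11\) Vasc inequality, arXiv:2610.04549 (2026).
\bibitem{Yamagami} S. Yamagami, Cyclic inequalities, \emph{Proc. Amer. Math. Soc.} 118 (1993), 521--527.
\end{thebibliography}

\appendix

\section{Numerical Values and Reproducibility Details}\label{app:numbers}

The values in this appendix were computed without rigorous error bounds, and no proof depends on them.
\begin{center}
\begin{tabular}{lccccccc}
\toprule
& \(\lambda\) & \(r\) & \(\gamma\) & \(\theta\) & \(A\) & \(\sigma\) & \(\varphi\)\\
\midrule
Vasc & \(0.71849\) & \(1.21382\) & \(-0.021988\) & \(0.2698\) & \(0.348\) & \(0.224\) & \(-0.77\)\\
Shapiro & \(0.85625\) & \(1.10562\) & \(0.494567\) & \(0.2820\) & \(0.088\) & \(0.123\) & \(-3.1\)\\
\bottomrule
\end{tabular}
\end{center}
To reproduce them, solve \eqref{eq:EL} with \(a=\lambda\) forward from \(t_0=0\) and backward from \(p_{-1}=1\). In each direction, adjust the one free initial value so that the states tend to \(p_*\). The layers begin as follows.
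\begin{center}
\begin{tabular}{lll}
\toprule
& \(p_1,\ldots,p_5\) & \(p_{-2},\ldots,p_{-6}\)\\
\midrule
Vasc & \(0.711,\ 0.375,\ 0.626,\ 0.486,\ 0.583\) & \(0.232,\ 0.770,\ 0.406,\ 0.642,\ 0.488\)\\
Shapiro & \(0.886,\ 0.110,\ 0.762,\ 0.260,\ 0.680\) & \(0.086,\ 0.906,\ 0.209,\ 0.789,\ 0.315\)\\
\bottomrule
\end{tabular}
\end{center}
Then \(\sigma\) is the series \eqref{eq:Sigma} at \(\mu=\lambda\), and \(L\varphi\) is the sum of \(u_i-\log r\) over both layers. Numerically, the recurrence also has convergent orbits that are saddle points of the cost, such as the one with \(p_1\approx0.878\) for the Vasc sum. These violate (L2) and must be discarded.

\end{document}
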